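# When Are the Normalization Constraints Free? Density Ratio Metrics and the Wasserstein Distance between Two Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies how much the two normalization constraints in the density ratio metrics (DRMs) change the Wasserstein distance. With Lipschitz discriminators, a DRM is the Kantorovich dual problem restricted to log-ratios for which both the ratio and its reciprocal are normalized. For two close, smooth populations, this restriction always binds. We show that samples behave differently, in a way that depends on the dimension $d$. For two samples of equal size from one distribution on the cube, the ratio of the DRM to the Wasserstein distance tends to $0$ for $d=1$, to $1/\sqrt2$ for uniform data in $d=2$, and to $1$ for $d\ge3$. For $d\ge4$, when the constraints are imposed as inequalities, the two quantities are *exactly equal* with probability tending to one. The proof rests on a quadratic growth inequality for the empirical Kantorovich problem. This inequality also bounds the variance of the empirical Wasserstein distance by $O(n^{-4/3})$ for $d=3$ and $O(n^{-3/2}\log^2n)$ for $d=4$.

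## 1 Introduction

Restricting the test functions in a variational formula for the Kullback–Leibler (KL) divergence gives a divergence that lies between the KL-divergence and an integral probability metric (IPM) (Dupuis and Mao, 2022; Birrell et al., 2022). Kato, Imaizumi and Minami (2022) reach such a family from maximum likelihood density-ratio estimation (DRE). Under stratified sampling, the log-likelihood of a ratio model $r$ is the IPM objective evaluated at $\log r$. Their *density ratio metrics* (DRMs) maximize this objective under two constraints, which normalize $r$ and $1/r$.

When $\log r$ ranges over Lipschitz functions, these constraints are all that separates the DRM from the Wasserstein distance. Kato et al. compare the constrained and unconstrained problems experimentally in several dimensions. This suggests a question: **on actual samples, do the constraints change the value at all?**

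In this paper, we answer the question for two samples from the same distribution, or from nearly the same distribution. This is the null hypothesis of a two-sample test and the equilibrium of a generative adversarial network (GAN). The constraints turn out to compare the variance of a Kantorovich potential with the transport cost. The question therefore requires a bound on the potentials of a random matching problem. The usual localization arguments do not apply, because the population objective is identically zero and has no curvature. We show that the discreteness of the samples creates curvature of order $n^{-1/d}$.

The main results are the following.

- For $d\ge4$, the inequality-constrained DRM equals the Wasserstein distance with probability tending to one. This remains true if the two densities differ by $o(n^{-3/(2d)})$ (Theorem 5.1).
- The ratio of the DRM to the Wasserstein distance tends to $0$, $1/\sqrt2$ and $1$ for $d=1$, $d=2$ and $d\ge3$, respectively. The limits are the same for equality constraints, inequality constraints and the unconstrained estimator (Theorem 5.3).
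- For $d\ge3$, all near-optimal Kantorovich potentials are small in $L^2$ (Theorem 4.1).

Dimension three is borderline for the exact identity, and there our answer is partial.

Section 2 fixes the setting, and Section 3 defines the empirical DRMs. Section 4 states the bound on potentials. Section 5 compares the DRMs with the Wasserstein distance and discusses related work. The longer proofs are in the appendices.

## 2 Problem Setting

Let $\mathcal W=[0,1]^d$. We observe independent i.i.d. samples $\mathcal X=\{X_i\}_{i=1}^n$ from $\mathbb P$ and $\mathcal Z=\{Z_i\}_{i=1}^n$ from $\mathbb Q$, where $n\ge3$. Their empirical measures are $\mathbb P_n$ and $\mathbb Q_n$, and $\omega=\mathbb P_n-\mathbb Q_n$. The following is assumed throughout.

**Assumption 2.1.** $\mathbb Q$ has a density $q$ that is Lipschitz and strictly positive on $\mathcal W$.

Let $\mathcal L$ be the set of 1-Lipschitz functions on $\mathcal W$ for the Euclidean distance, and let $\mathcal L_0=\{g\in\mathcal L:\int g\,dx=0\}$. The empirical Wasserstein distance is
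$$
W_n=W_1(\mathbb P_n,\mathbb Q_n)=\min_{\pi}\frac1n\sum_{i=1}^n|X_i-Z_{\pi(i)}|=\max_{g\in\mathcal L_0}\omega(g),
$$
where $\pi$ ranges over permutations. We call any maximizer $g\in\mathcal L_0$ a *potential*. Potentials need not be unique.

**Notation.** We write $\mu(f)=\int f\,d\mu$. The norm and inner product of $L^2(\mathcal W,dx)$ are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$. The Lebesgue average of $g$ over a box $B$ is $g_B$. We put
$$
\varepsilon=n^{-1/d},\qquad s=(\log n/n)^{1/d},\qquad \phi(u)=e^u-1-u .
$$
The Lipschitz constant of the discriminators is $L\in(0,\overline L]$. Unless stated otherwise, the positive constants $c,C$ depend only on $d$, $q$ and $\overline L$, and may change from line to line.

## 3 Empirical DRMs with Lipschitz Discriminators

### 3.1 Recap: DRMs between Populations

Consider the model $\mathcal R=\{e^{f}:f\in L\mathcal L\}$. For distributions with common support, the symmetric DRM of Kato et al. (2022) is given by
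$$
2\,\mathrm{DRM}^{1/2}_{\mathcal R}(\mathbb P\|\mathbb Q)=\sup\{(\mathbb P-\mathbb Q)(\log r):\ r\in\mathcal R,\ \mathbb Q(r)=\mathbb P(1/r)=1\}.
$$
Without the constraints, the supremum would be $LW_1(\mathbb P,\mathbb Q)$. The following elementary observation shows that the constraints matter.

**Proposition 3.1.** Suppose that $\mathbb P\ne\mathbb Q$ and that $\log(d\mathbb P/d\mathbb Q)$ is $L'$-Lipschitz with $L'<L$. Then
$$
2\,\mathrm{DRM}^{1/2}_{\mathcal R}(\mathbb P\|\mathbb Q)\le L'W_1(\mathbb P,\mathbb Q)<LW_1(\mathbb P,\mathbb Q).
$$
The same holds if the constraints are relaxed to $\mathbb Q(r)\le1$ and $\mathbb P(1/r)\le1$.

*Proof.* By Jensen's inequality, the relaxed constraints give $\mathbb P(\log r)\le \mathrm{KL}(\mathbb P\|\mathbb Q)$ and $-\mathbb Q(\log r)\le\mathrm{KL}(\mathbb Q\|\mathbb P)$. The sum of these divergences is $(\mathbb P-\mathbb Q)(\log(d\mathbb P/d\mathbb Q))\le L'W_1(\mathbb P,\mathbb Q)$. ∎

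Thus the identification of the DRM with an IPM in Theorem 5.2 of Kato et al. must be read with the IPM taken over normalized functions. For the full Lipschitz class, it fails in population.

### 3.2 Three Empirical Versions

Replacing expectations by sample averages gives
$$
\begin{aligned}
D_n^{=}&=\sup\{\omega(\log r):\ r\in\mathcal R,\ \mathbb Q_n(r)=1,\ \mathbb P_n(1/r)=1\},\\
D_n^{\le}&=\sup\{\omega(\log r):\ r\in\mathcal R,\ \mathbb Q_n(r)\le1,\ \mathbb P_n(1/r)\le1\}.
\end{aligned}
$$
The constraints of Kato et al. allow each integral to fall short of one by the mass lying outside the common support. The version $D_n^\le$ treats these two masses as free nonnegative slacks. It is a convex program in $\log r$.

For computation, Kato et al. remove the constraints by the trick of Silverman (1982). Up to an additive constant, their estimator is
$$
U_n^\lambda=1+\sup_{r\in\mathcal R}\Big\{\lambda\big[\mathbb P_n(\log r)-\mathbb Q_n(r)\big]-(1-\lambda)\big[\mathbb Q_n(\log r)+\mathbb P_n(1/r)\big]\Big\},\qquad\lambda\in[0,1].
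$$
Equivalently,
$$
U_n^\lambda=\sup_{f\in L\mathcal L}\big\{\omega(f)-\lambda\,\mathbb Q_n(\phi(f))-(1-\lambda)\,\mathbb P_n(\phi(-f))\big\}.\tag{1}
$$
All three quantities lie in $[0,LW_n]$.

### 3.3 Normalization as a Variance Constraint

Define
$$
\Lambda(f)=\log\mathbb Q_n(e^f)+\log\mathbb P_n(e^{-f}),\qquad S(f)=\mathrm{Var}_{\mathbb P_n}(f)+\mathrm{Var}_{\mathbb Q_n}(f).
$$

**Lemma 3.2.** Let $f\in L\mathcal L$. Some positive multiple of $e^f$ is feasible for $D_n^\le$ if and only if $\Lambda(f)\le0$, and for $D_n^=$ if and only if $\Lambda(f)=0$. Moreover,
$$
cS(f)\le\Lambda(f)+\omega(f)\le CS(f).\tag{2}
$$

*Proof.* The inequality constraints on $e^{f+b}$ read $\log\mathbb P_n(e^{-f})\le b\le-\log\mathbb Q_n(e^f)$, and the equality constraints require equality in both places. This proves the first claim.

The oscillation of $f$ is at most $\overline L\sqrt d$. Hence, for every probability measure $\mu$,
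$$
c\,\mathrm{Var}_\mu(f)\le \log\mu(e^{f-\mu(f)})=\log\big(1+\mu(\phi(f-\mu(f)))\big)\le C\,\mathrm{Var}_\mu(f).\tag{3}
$$
Applying (3) to $(\mathbb Q_n,f)$ and $(\mathbb P_n,-f)$ and adding gives (2). ∎

So $D_n^\le=LW_n$ whenever some potential has empirical variance at most $cW_n/L$.

## 4 Localization of Kantorovich Potentials

For $d\ge3$, define $\rho>0$ by
$$
\rho^2=\begin{cases}n^{-1/3}&d=3,\\ n^{-1/2}\log^2n&d=4,\\ n^{-2/d}\log n&d\ge5.\end{cases}
$$

**Theorem 4.1 (quadratic growth).** Let $d\ge3$ and $\mathbb P=\mathbb Q$. There are a constant $c_*=c_*(d,q)>0$ and a random variable $G_n\ge0$ with $\mathbb E G_n^2\le C\rho^2$ such that
$$
W_n-\omega(g)\ge c_*\,n^{-1/d}\,\|g\|^2\qquad\text{for all }g\in\mathcal L_0\text{ with }\|g\|>G_n .
$$
In particular, every potential satisfies $\|g\|\le G_n$. Moreover, $\mathrm{Var}(W_n)\le C\rho^2/n$.

Appendix B contains the proof. The idea is to realize one perturbation of the sampling distributions in two ways.

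1. *Move* the two samples in opposite directions. The first-order change in the matching cost has mean zero by symmetry, so the expected cost grows at most quadratically.
2. *Resample* a small fraction of the points. In the dual problem, this adds a linear term to the objective, up to a controlled error.

If a large function were nearly optimal, the linear gain in the second description would exceed the quadratic bound from the first.

For $d\ge4$, the rate is optimal up to logarithms in the empirical norms, which are the ones that enter (2). Indeed, Lemma A.1 transfers the upper bound to these norms. It also shows that, with high probability, every potential satisfies $\|g\|_{L^2(\mathbb P_n)}+\|g\|_{L^2(\mathbb Q_n)}\ge W_n\ge cn^{-1/d}$.

## 5 Relationships between the DRMs and the Wasserstein Distance

### 5.1 Exact Coincidence

Let $\mathcal I_n$ be the event that every potential $g$ satisfies $\Lambda(Lg)<0$. By Lemma 3.2,
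$$
D_n^\le=LW_n\qquad\text{on }\mathcal I_n .
$$

**Theorem 5.1.** Let $d\ge3$, and suppose that $|d\mathbb P/d\mathbb Q-1|\le\Delta$ for some $\Delta\in[0,1/2]$. Then
$$
\Pr(\mathcal I_n^c)\le CL\,n^{1/d}\big(\rho^2+n^{2/d}\Delta^2+\Delta^{1-1/d}\big)+Cn^{-2}.
$$
In particular, allowing $\mathbb P$ to depend on $n$:

1. If $d\ge4$ and $\Delta=o(n^{-3/(2d)})$, then $\Pr(D_n^\le=LW_n)\to1$ for every fixed $L$.
2. If $d=3$ and $\Delta\le n^{-1/2}$, then $\Pr(D_n^\le=LW_n)\ge1-CL-Cn^{-2}$.

Since $3/(2d)<1/2$ for $d\ge4$, part 1 covers pairs of distributions that are easy to distinguish. For example, let $d\mathbb P/d\mathbb Q=1+\Delta f$ for a fixed nonzero bounded $f$, with $n^{-1/2}\ll\Delta\ll n^{-3/(2d)}$. The statistic $\omega(f)$ detects the difference with probability tending to one, yet the constraints remain inactive.

The exact identity is specific to $D_n^\le$. On $\mathcal I_n$, no potential is feasible for $D_n^=$. For the unconstrained estimator, we can identify the size of the gap.

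**Corollary 5.2.** Let $d\ge4$, $\mathbb P=\mathbb Q$ and $\lambda\in(0,1)$. With constants that may also depend on $L$ and $\lambda$, for all large $n$,
$$
c\,n^{-2/d}\le\mathbb E\,[LW_n-U_n^\lambda]\le C\,n^{-2/d}\log^2n .
$$

Both results are proved in Appendix C.

### 5.2 The Limit of the Ratio

**Theorem 5.3.** Let $\mathbb P=\mathbb Q$, and fix $L>0$ and $\lambda\in[0,1]$. Let $D_n$ be any of $D_n^=$, $D_n^\le$ and $U_n^\lambda$.

1. If $d=1$, then $D_n/(LW_n)=O_P(n^{-1/6})$.
2. If $d=2$ and $\mathbb Q$ is uniform, then $D_n/(LW_n)\to1/\sqrt2$ in probability.
3. If $d\ge3$, then $D_n/(LW_n)\to1$ in probability.

The proof is in Appendix D. In parts 1 and 2, it follows that the probability of the exact identity tends to zero.

The planar limit depends on neither $L$ nor $\lambda$. In the plane, $W_n^2$ is asymptotically proportional to the number of dyadic scales between $n^{-1/2}$ and $1$. By (2), a normalized discriminator can use only the scales below about $n^{-1/4}$, which are half of them.

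### 5.3 Consequences for DRE and GANs

Kato et al. use the unnormalized Wasserstein critic as a baseline for DRE. Over the full Lipschitz class, and after centering, this estimator is $\hat r=e^{Lg}$ for a potential $g$. When $\mathbb P=\mathbb Q$, its population objective does not identify the density ratio. Theorem 4.1 nevertheless gives $\mathbb E\|\hat r-1\|^2\le C\rho^2$ for $d\ge3$.

The event $\mathcal I_n$ is an open set of sample configurations. This is because $\mathcal L_0$ is compact, $\Lambda$ is continuous in the function and the samples, and limits of potentials along converging configurations are potentials. On $\mathcal I_n$, the losses $D_n^\le$ and $LW_n$ therefore agree in a neighborhood of the observed samples. Wherever they are differentiable there, they give a generator the same gradient.

### 5.4 Related Work

**Interpolating divergences.** The quantity $U_n^1$ is the Lipschitz-regularized KL-divergence of Dupuis and Mao (2022), evaluated at empirical measures. Birrell et al. (2022) bound such divergences by the corresponding IPM. They recover the IPM as a rescaled limit when the function class shrinks and the measures stay fixed. In our results, the class stays fixed and the measures are random. Song and Ermon (2020) add a one-sided normalization to the Wasserstein GAN.

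**Random matching.** Ajtai, Komlós and Tusnády (1984) found the order of $W_n$ in the plane. Armegioiu et al. (2026) proved that the leading constant exists on the torus, and Huang et al. (2026) treat the one-sample problem on the square. Only Theorem 5.3(2) depends on the former preprint. For $d\ge3$, the locality of the leading-order cost, which underlies Theorem 5.3(3), goes back to Dobrić and Yukich (1995).

Recent work on fluctuations includes D'Achille et al. (2026), Goldman, Koch and Trevisan (2026) for cost exponents $p\ge2$, and Feng and Mordant (2026) for the quadratic cost. For the linear cost in dimensions three and four, the best earlier variance bound we know is the bounded-differences bound $O(1/n)$. Theorem 4.1 improves it by a power of $n$.

**Proof techniques.** Locating a maximizer by comparing expected restricted suprema follows Chatterjee (2014). Dembin et al. (2024) combine a shift of the disorder with concentration to localize random minimal surfaces. Our maps on dyadic boxes are modeled on those of Ajtai et al. The Efron–Stein inequality is applied to transport costs by del Barrio and Loubes (2019). Lemma D.1 uses a symmetry argument in the spirit of Anderson (1955).

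## 6 Conclusion

For two samples from one distribution, the normalization constraints remove almost all of the Wasserstein distance on the line and a fixed fraction of it in the plane. From dimension three on, they remove a vanishing fraction. From dimension four on, in inequality form, they remove nothing with probability tending to one.

We have not decided whether that probability tends to one in dimension three, and we expect that it does not. Heuristically, a potential behaves at large scales like the maximizer of $\omega(g)-c\varepsilon\|\nabla g\|^2$, a random-field surface of the kind studied by Dario, Harel and Peled (2023). For $d=3$, its squared norm would have order $n^{-1/3}$, the same as $W_n$. Theorem 4.1 proves only the upper half of this prediction. Our proofs also rely on equal sample sizes.

## Appendix A. Preliminary Results

We use the Chernoff, Hoeffding, bounded-differences and Efron–Stein inequalities (Boucheron et al., 2013), together with four further results. Our function classes are separable in the supremum norm, so all suprema of empirical processes can be taken over countable subsets.

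**(F1)** (Fournier and Guillin, 2015.) Let $d\ge3$, and let $\mu$ be a probability measure on a subset of $\mathbb R^d$ of diameter $D$. Its empirical measure from $N$ observations satisfies $\mathbb EW_1(\mu_N,\mu)\le C_dDN^{-1/d}$.

**(F2)** (Panchenko, 2003, Theorem 1 with $\alpha=1$.) Let $\xi_1,\dots,\xi_n,\xi'_1,\dots,\xi'_n$ be i.i.d., and let $\mathcal F$ be a countable, uniformly bounded class. Put $M=\sup_{f\in\mathcal F}\sum_if(\xi_i)$ and $V=\mathbb E_{\xi'}\sup_{f\in\mathcal F}\sum_i(f(\xi_i)-f(\xi_i'))^2$. Then, for $x\ge0$,
$$
\Pr\big(M>\mathbb EM+2\sqrt{Vx}\big)\le4e^{1-x/2}.
$$

**(F3)** (Kolmogorov and Tikhomirov, 1959.) For $0<\delta\le\sqrt d$, the set $\{g\in\mathcal L:\|g\|_\infty\le2\sqrt d\}$ can be covered by at most $\exp(C\delta^{-d})$ supremum-norm balls of radius $\delta$.

**(F4)** (Armegioiu et al., 2026, Theorem 1.1 with exponent one.) For two independent uniform samples of size $n$ on the flat two-dimensional unit torus, the expected $W_1$ distance is $(\kappa+o(1))\sqrt{\log n/n}$ for a constant $\kappa\in(0,\infty)$.

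**Lemma A.1.** Suppose that $|d\mathbb P/d\mathbb Q-1|\le1/2$. There is an event $\mathcal E$ with $\Pr(\mathcal E^c)\le Cn^{-2}$ on which $W_n\ge c\varepsilon$ and
$$
c\|g\|^2-Cs^2\le\mu(g^2)\le C(\|g\|^2+s^2)\qquad\text{for all }g\in\mathcal L,\ \mu\in\{\mathbb P_n,\mathbb Q_n\}.\tag{4}
$$

*Proof.* We may assume that $n$ is large. Partition $\mathcal W$ into congruent cubes with side between $Ks$ and $2Ks$, where $K$ is a large constant. By the Chernoff bound and a union bound, with probability at least $1-Cn^{-2}$, both empirical masses of every cube are within a factor two of their means. For $x,y$ in one cube, $g(x)^2\le2g(y)^2+Cs^2$. Averaging over each cube gives (4).

Given $\mathcal Z$, the set of points within distance $2c\varepsilon$ of $\mathcal Z$ has $\mathbb P$-mass at most $1/4$ if $c$ is small. By Hoeffding's inequality, at least half of the $X_i$ lie outside this set, except with probability $e^{-n/8}$. In that case $W_n\ge c\varepsilon$. ∎

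For $d\ge3$, we will use that $\varepsilon\le\rho$, $s\le C\rho$ and $n^{-2}\le\rho^2$.

## Appendix B. Proof of Theorem 4.1

In this appendix, $d\ge3$ and $\mathbb P=\mathbb Q$.

### B.1 Moving the Samples in Opposite Directions

**Lemma B.1.** Let $v:\mathcal W\to\mathbb R^d$ be bounded and measurable. Let $W_n^v$ be the Wasserstein distance between the empirical measures of $\{X_i+v(X_i)\}$ and $\{Z_i-v(Z_i)\}$. Then
$$
\mathbb EW_n^v\le\mathbb EW_n+C\varepsilon^{-1}\|v\|^2 .
$$

*Proof.* For $z\ne0$, concavity of the square root gives
$$
|z+w|\le|z|+\frac{z\cdot w}{|z|}+\frac{|w|^2}{2|z|}.
$$
Let $\pi$ be optimal for the original samples. Apply this inequality with $z=X_i-Z_{\pi(i)}$, which is almost surely nonzero, and $w=v(X_i)+v(Z_{\pi(i)})$. Average over $i$ and then over all optimal $\pi$.

The first term gives $W_n$. The second term is bounded and changes sign when $\mathcal X$ and $\mathcal Z$ are exchanged, so it has mean zero. The third term is at most
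$$
\frac1n\sum_i\frac{|v(X_i)|^2}{\mathrm{dist}(X_i,\mathcal Z)}+\frac1n\sum_i\frac{|v(Z_i)|^2}{\mathrm{dist}(Z_i,\mathcal X)} .
$$
For every fixed $x$,
$$
\mathbb E\frac1{\mathrm{dist}(x,\mathcal Z)}\le\int_0^\infty\min\{1,Cnu^d\}\,\frac{du}{u^2}\le\frac C\varepsilon .
$$
The claim follows from the independence of the two samples and the boundedness of $q$. ∎

### B.2 Linear Perturbations of the Dual Problem

Starting from $\mathcal B_0=\{\mathcal W\}$, obtain $\mathcal B_{k+1}$ by halving every box of $\mathcal B_k$, using the coordinates in cyclic order. Put $h_k=2^{-k/d}$. The $2^k$ boxes of $\mathcal B_k$ have volume $h_k^d$ and sides in $[h_k/2,2h_k]$.

For $B\in\mathcal B_k$, let $\psi_B$ equal $1$ on the upper half of $B$, $-1$ on the lower half, and $0$ elsewhere. Let $\mathcal H_k$ be the span of these Haar functions, and let $H_k$ be the orthogonal projection onto it. For $g\in\mathcal L_0$, the Lipschitz condition and orthogonality give
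$$
\|H_kg\|_\infty\le h_k,\qquad\|g\|^2\le\sum_{k:\,h_k\ge\varepsilon}\|H_kg\|^2+4d\varepsilon^2.\tag{5}
$$

**Lemma B.2.** There are constants $c_0,C_0$ such that, if $h_k\ge\varepsilon$, $\theta\in\mathcal H_k$ and $\|\theta\|_\infty\le c_0$, then
$$
\mathbb E\sup_{g\in\mathcal L_0}\big\{\omega(g)+2\langle\theta,g\rangle\big\}\le\mathbb EW_n+C_0\Big(\frac{h_k^2}{\varepsilon}\|\theta\|^2+\varepsilon\|\theta\|\Big).
$$

*Proof.* Write $h=h_k$ and $\theta=\sum_B\theta_B\psi_B$. Let $j$ be the coordinate in which the boxes of $\mathcal B_k$ are halved.

*Step 1: moving the points.* For $x\in B$, let $\tau_B(x)$ be the distance from $x_j$ to the nearer end of the $j$-th side of $B$. Put $\tau_B=0$ outside $B$. Then $\partial_j\tau_B=-\psi_B$. Set
$$
J=\sum_B\theta_B\tau_B,\qquad a=J/q,\qquad v=a\,e_j,\qquad T^\pm=\mathrm{id}\pm v .
$$
On $B$, we have $|a|\le Ch|\theta_B|$ and $|\partial_ja|\le C|\theta_B|$. Also, $a$ vanishes on the two faces of $B$ normal to $e_j$. If $c_0$ is small, $T^\pm$ is therefore an increasing bi-Lipschitz bijection of each maximal segment of $B$ parallel to $e_j$.

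Let $\mathbb Q^\pm$ be the image of $\mathbb Q$ under $T^\pm$. Its density satisfies $q^\pm(T^\pm x)=q(x)/(1\pm\partial_ja(x))$ almost everywhere. Hence
$$
\mathbb Q^\pm(B)=\mathbb Q(B),\qquad|q^\pm-q|\le\eta_B\,q\ \text{ on }B,\qquad\text{where }\eta_B=C_1|\theta_B|\tag{6}
$$
for a constant $C_1$. We decrease $c_0$ so that $\eta_B\le1$.

On one segment, Fubini's theorem gives
$$
\int\big(g(T^\pm x)-g(x)\big)q(x)\,dx=\int\partial_jg(y)\Big(\int_{(T^\pm)^{-1}y}^{y}q\Big)\,dy ,
$$
where the inner integral is signed. With $x=(T^\pm)^{-1}y$, that integral equals
$$
\pm J(x)+O(a(x)^2)=\pm J(y)+O(h\theta_B^2).
$$
Integration by parts gives $\int J\,\partial_jg=\langle\theta,g\rangle$. Consequently,
$$
\big|(\mathbb Q^+-\mathbb Q^-)(g)-2\langle\theta,g\rangle\big|\le Ch\|\theta\|^2\qquad\text{for all }g\in\mathcal L.\tag{7}
$$

*Step 2: resampling the points.* When $\eta_B>0$, (6) shows that
$$
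\nu_B^\pm=\frac{(\mathbb Q^\pm-(1-\eta_B)\mathbb Q)|_B}{\eta_B\,\mathbb Q(B)}
$$
are probability measures on $B$. Independently, with probability $\eta_B$, replace each $X_i\in B$ by a draw from $\nu_B^+$ and each $Z_i\in B$ by a draw from $\nu_B^-$. Boxes with $\eta_B=0$ are left unchanged.

The resulting samples are independent and i.i.d. from $\mathbb Q^+$ and $\mathbb Q^-$. They thus have the same law as the moved samples of Lemma B.1. If $\omega'$ is the difference of their empirical measures, Jensen's inequality gives
$$
\mathbb EW_n^v\ge\mathbb E\sup_{g\in\mathcal L_0}\mathbb E[\omega'(g)\mid\mathcal X,\mathcal Z].\tag{8}
$$

Put $\tilde g_B=(g-g_B)1_B$. Since no point leaves its box,
$$
\mathbb E[\omega'(g)\mid\mathcal X,\mathcal Z]=\omega(g)+\sum_B\eta_B\big\{-\omega(\tilde g_B)+\mathbb P_n(B)\nu_B^+(\tilde g_B)-\mathbb Q_n(B)\nu_B^-(\tilde g_B)\big\}.
$$
If $\mathbb P_n(B)$ and $\mathbb Q_n(B)$ are replaced by $\mathbb Q(B)$, the last two terms contribute exactly $(\mathbb Q^+-\mathbb Q^-)(g)$. Since $|\tilde g_B|\le Ch$, we obtain
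$$
\mathbb E[\omega'(g)\mid\mathcal X,\mathcal Z]\ge\omega(g)+(\mathbb Q^+-\mathbb Q^-)(g)-C\sum_B\eta_BR_B,\tag{9}
$$
where
$$
R_B=\sum_{\mu\in\{\mathbb P_n,\mathbb Q_n\}}\Big(\sup_{g\in\mathcal L}|(\mu-\mathbb Q)(\tilde g_B)|+h\,|\mu(B)-\mathbb Q(B)|\Big).
$$

*Step 3: the remainder.* Let $N$ be the number of points of one sample in $B$. Let $\zeta=\mathbb Q(\cdot\mid B)$, and let $\zeta_N$ be the empirical measure of these points. Then
$$
(\mu-\mathbb Q)(\tilde g_B)=\frac Nn(\zeta_N-\zeta)(g)+\Big(\frac Nn-\mathbb Q(B)\Big)\zeta(\tilde g_B).
$$
Apply (F1) conditionally on $N$, and use $nh^d\ge1$. This gives
$$
\mathbb ER_B\le\frac{Ch}n\big((nh^d)^{1-1/d}+(nh^d)^{1/2}\big)\le C\varepsilon h^d .
$$
Thus $\sum_B\eta_B\mathbb ER_B\le C\varepsilon\int|\theta|\le C\varepsilon\|\theta\|$.

Finally, $\|v\|^2\le Ch^2\|\theta\|^2$ and $h\le h^2/\varepsilon$. Combining (7), (8), (9) and Lemma B.1 proves the claim. ∎

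### B.3 Completion of the Proof

*Step 1: constants.* Only the levels $k$ with $h_k\ge\varepsilon$ are used, and there are at most $C\log n$ of them. Put
$$
b_k^2=\varepsilon^2+\rho^2h_k^2+\rho\varepsilon(\varepsilon/h_k)^{d/2-2}.
$$
The last terms sum to at most $C\rho\varepsilon^{1/2}$ for $d=3$, to at most $C\rho\varepsilon\log n$ for $d=4$, and to at most $C\rho\varepsilon$ for $d\ge5$. By the definition of $\rho$, there is therefore a constant $c_1>0$ with $c_1^2\sum_kb_k^2\le\rho^2/2$.

Set $\sigma=\min\{c_0,1/(4C_0)\}$ and $c_*=\sigma c_1^2/24$, and define
$$
G_n=\max\big\{\|g\|:\ g\in\mathcal L_0,\ W_n-\omega(g)\le c_*\varepsilon\|g\|^2\big\}.
$$
The set of such $g$ is compact and contains every potential. The variable $G_n$ is upper semicontinuous in the samples and is at most $\sqrt d$. The growth inequality holds by definition, so it remains to bound $m^2:=\mathbb EG_n^2+\rho^2$ and the variance.

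*Step 2: the variance in terms of $m$.* Let $g$ be a potential. Replacing $X_i$ by an independent copy $X_i'$ lowers $W_n$ by at most $|g(X_i)-g(X_i')|/n$, and similarly for $Z_i$. The one-sided Efron–Stein inequality and Lemma A.1 give
$$
\mathrm{Var}(W_n)\le\frac2n\,\mathbb E\big[\mathbb P_n(g^2)+\mathbb Q_n(g^2)+2\mathbb Q(g^2)\big]\le\frac{Cm^2}n.\tag{10}
$$

*Step 3: covering the large functions.* Let $t=A\rho$, where $A$ exceeds a sufficiently large constant, and put $a_k=c_1Ab_k$. Let $\mathcal N_k$ be a maximal $a_k/2$-separated subset of
$$
\{u\in\mathcal H_k:\ \|u\|=a_k,\ \|u\|_\infty\le h_k\}.
$$
A volume comparison gives $|\mathcal N_k|\le5^{2^k}$. For $u\in\mathcal N_k$, define
$$
\mathcal A_u=\{g\in\mathcal L_0:\|g\|\le2t,\ \langle u,g\rangle\ge a_k^2/2\},\qquad F_u=\sup_{g\in\mathcal A_u}\omega(g).
$$
We discard those $u$ for which $\mathcal A_u$ is empty.

Every $g\in\mathcal L_0$ with $t<\|g\|\le2t$ belongs to some $\mathcal A_u$. Indeed, $4d\varepsilon^2\le t^2/2$ and $\sum_ka_k^2\le t^2/2$, so (5) gives a level $k$ with $\|H_kg\|\ge a_k$. By (5) again, the function $a_kH_kg/\|H_kg\|$ is bounded by $h_k$. It is therefore within distance $a_k/2$ of some $u\in\mathcal N_k$, and
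$$
\langle u,g\rangle=\langle u,H_kg\rangle\ge a_k\|H_kg\|/2\ge a_k^2/2 .
$$

*Step 4: each class is suboptimal on average.* Apply Lemma B.2 with $\theta=\sigma\varepsilon h_k^{-2}u$. This is allowed because $\|\theta\|_\infty\le\sigma\varepsilon/h_k\le c_0$. We obtain
$$
\mathbb EF_u+\sigma\varepsilon h_k^{-2}a_k^2\le\mathbb EW_n+\sigma\varepsilon h_k^{-2}a_k^2\big(C_0\sigma+C_0\varepsilon/a_k\big).
$$
Since $a_k\ge c_1A\varepsilon$, the last bracket is at most $1/2$ for large $A$. Hence
$$
\mathbb EF_u\le\mathbb EW_n-3\gamma_k,\qquad\gamma_k:=\sigma\varepsilon h_k^{-2}a_k^2/6.\tag{11}
$$
The second and third terms of $b_k^2$, with $(\varepsilon/h_k)^d=2^k/n$, give respectively
$$
\gamma_k\ge4c_*\varepsilon t^2,\qquad\gamma_k\ge cA^2\rho\sqrt{2^k/n}.\tag{12}
$$

*Step 5: concentration.* Apply (F2) to the pairs $(X_i,Z_i)$ and the functions $(x,z)\mapsto g(x)-g(z)$ with $g\in\mathcal A_u$. Lemma A.1, applied to the samples and to their independent copies, shows that $V\le Cnt^2$ on $\mathcal E$. Therefore
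$$
\Pr\big(\mathcal E\cap\{F_u>\mathbb EF_u+\gamma_k\}\big)\le C\exp(-cn\gamma_k^2/t^2)\le C\exp(-cA^22^k).
$$
For large $A$, the sum of these bounds over all $k$ and all $u\in\mathcal N_k$ is at most $Ce^{-cA^2}$.

Suppose that none of these deviations occurs and that $t<G_n\le2t$. A function attaining $G_n$ lies in some $\mathcal A_u$ with $u\in\mathcal N_k$. By (11) and (12),
$$
W_n\le F_u+4c_*\varepsilon t^2\le\mathbb EW_n-\gamma_k\le\mathbb EW_n-cA^2\rho/\sqrt n .
$$
Chebyshev's inequality and (10) now give
$$
\Pr\big(\mathcal E\cap\{A\rho<G_n\le2A\rho\}\big)\le Ce^{-cA^2}+\frac{Cm^2}{A^4\rho^2}.
$$

*Step 6: closing the estimate.* Multiply the last bound by $4A^2\rho^2$ and sum over $A=2^iA_0$, $i\ge0$. Including the events $\{G_n\le A_0\rho\}$ and $\mathcal E^c$, we find
$$
m^2\le(A_0^2+C)\rho^2+Cm^2/A_0^2,
$$
where $C$ does not depend on $A_0$. For a large constant $A_0$, this yields $m^2\le C\rho^2$. The variance bound follows from (10). ∎

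## Appendix C. Proofs of Theorem 5.1 and Corollary 5.2

**Proof of Theorem 5.1.** If $\Delta>0$, write $\mathbb P=(1-\Delta)\mathbb Q+\Delta\nu$, where $\nu$ is a probability measure. Generate $\mathcal X$ from a $\mathbb Q$-sample $\mathcal X^0$ by replacing each point independently, with probability $\Delta$, by a draw from $\nu$. If $\Delta=0$, take $\mathcal X=\mathcal X^0$.

Let $\omega^0$ and $G_n$ be the objects of Theorem 4.1 for $(\mathcal X^0,\mathcal Z)$, and let $g^0$ be a potential for this pair. Put
$$
R=\sup_{g\in\mathcal L_0}\big|(\omega-\omega^0)(g)-(\mathbb P-\mathbb Q)(g)\big| .
$$
Let $N$ be the number of replaced points. Then $\omega-\omega^0$ is $N/n$ times the difference between an empirical measure of $\nu$ and one of $\mathbb Q$, each with $N$ points. Also, $\mathbb P-\mathbb Q=\Delta(\nu-\mathbb Q)$. By (F1),
$$
\mathbb ER\le\frac Cn\big(\mathbb EN^{1-1/d}+\mathbb E|N-n\Delta|\big)\le C\varepsilon\Delta^{1-1/d}.
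$$
The last step uses $\mathbb E|N-n\Delta|\le\min\{\sqrt{n\Delta},2n\Delta\}\le2(n\Delta)^{1-1/d}$.

Let $g$ be a potential for $(\mathcal X,\mathcal Z)$ with $\|g\|>G_n$. Then $\|g^0\|\le\|g\|$ and $\omega(g^0-g)\le0$. Theorem 4.1 gives
$$
c_*\varepsilon\|g\|^2\le\omega^0(g^0-g)\le(\omega-\omega^0)(g-g^0)\le C\Delta\|g\|+2R .
$$
Hence every potential for $(\mathcal X,\mathcal Z)$ satisfies
$$
\|g\|^2+s^2\le Y:=G_n^2+s^2+C\Delta^2/\varepsilon^2+CR/\varepsilon .
$$

On the event $\mathcal E$ for $(\mathcal X,\mathcal Z)$, (2) and Lemma A.1 give $\Lambda(Lg)\le-cL\varepsilon+CL^2Y$ for every potential. By Markov's inequality,
$$
\Pr(\mathcal I_n^c)\le CL\,\mathbb EY/\varepsilon+Cn^{-2},
$$
which is the stated bound.

For part 1, note that $\rho^2/\varepsilon\to0$ and $\frac32(1-\frac1d)>1$ when $d\ge4$. In part 2, each of the three terms in the bracket of the bound is at most $n^{-1/3}$. ∎

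**Proof of Corollary 5.2.** Take $f=Lg$ in (1), where $g$ is a potential. This gives
$$
LW_n-U_n^\lambda\le C\big(\mathbb P_n(g^2)+\mathbb Q_n(g^2)\big).
$$
The upper bound follows from Lemma A.1 and Theorem 4.1.

For the lower bound, only functions with $x:=\omega(f)\in[0,LW_n]$ matter in (1). One of $|\mathbb P_n(f)|$ and $|\mathbb Q_n(f)|$ is at least $x/2$. By Jensen's inequality, the objective in (1) is at most $x-cx^2$. Considering $x\le LW_n/2$ and $x>LW_n/2$ separately gives $LW_n-U_n^\lambda\ge cW_n^2$. Finally, $W_n\ge c\varepsilon$ on $\mathcal E$. ∎

## Appendix D. Proof of Theorem 5.3

Here $\mathbb P=\mathbb Q$, and constants may depend on $L$ and $\lambda$. Put
$$
\mathcal L(\delta)=\{g\in\mathcal L:\|g\|_\infty\le\delta\},\qquad M_\delta=\max_{g\in\mathcal L(\delta)}\omega(g).
$$
Note that $M_\delta=W_n$ for $\delta\ge\sqrt d$.

### D.1 Reduction to Small Discriminators

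**Lemma D.1.** For $0<\delta\le\sqrt d$, we have $\mathbb EM_{2\delta}\le\mathbb EM_\delta+Cn^{-1/2}\delta^{1-d/2}$.

*Proof.* By (F3), $\mathcal L(2\delta)$ is a union of at most $\exp(C\delta^{-d})$ nonempty sets $\mathcal A$ of supremum-norm diameter at most $2\delta$. If $g,g'\in\mathcal A$, then $(g-g')/2\in\mathcal L(\delta)$. Since $\omega$ and $-\omega$ have the same law,
$$
\mathbb E\sup_{g\in\mathcal A}\omega(g)=\mathbb E\sup_{g,g'\in\mathcal A}\omega\Big(\frac{g-g'}2\Big)\le\mathbb EM_\delta .
$$
By bounded differences, each $\sup_{\mathcal A}\omega$ is sub-Gaussian about its mean, with variance proxy $C\delta^2/n$. The maximal inequality for sub-Gaussian variables finishes the proof. ∎

**Lemma D.2.** Let $D_n$ be any of the three statistics.

1. On $\mathcal E$,
$$
D_n\le L\sup\{\omega(g):\ g\in\mathcal L_0,\ \omega(g)\ge0,\ \|g\|^2\le C(\omega(g)+s^2)\}.
$$
2. If $\delta=\delta_n\to0$ and $\delta^2/M_\delta\to0$ in probability, then $D_n\ge(1-o_P(1))LM_\delta$.

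*Proof.* For part 1, write $f=Lg+b$ with $g\in\mathcal L_0$. Suppose that $e^f$ is feasible for $D_n^=$ or $D_n^\le$, or that $f$ has a nonnegative objective in (1). Then
$$
\omega(g)\ge c\min\{\mathrm{Var}_{\mathbb P_n}(g),\mathrm{Var}_{\mathbb Q_n}(g)\}.
$$
In the first case, this follows from (2). In the second, it follows from (3) and the inequality $\mu(\phi(f))\ge\log\mu(e^{f-\mu(f)})$. By (4), applied to $g-\mu(g)$, each of the two variances is at least $c\|g\|^2-Cs^2$. This proves part 1.

For part 2, let $g$ attain $M_\delta$. By (1) and (2),
$$
U_n^\lambda\ge LM_\delta-C\delta^2,\qquad\Lambda(Lg)\le-LM_\delta+C\delta^2 .
$$
The second bound is negative with probability tending to one. This proves the claim for $U_n^\lambda$ and $D_n^\le$.

For $D_n^=$, choose the sign in $g_1(x)=\pm x_1$ so that $\omega(g_1)\ge0$, and put $g_t=(1-t)g+tg_1\in\mathcal L$. Fix $t\in(0,1)$. With probability tending to one, the $\mathbb P_n$-standard deviation of $g_t$ is at least $ct-\delta$. Since $W_n\to0$ in probability, (2) shows that $\Lambda(Lg_t)>0$ with probability tending to one. By continuity, $\Lambda(Lg_{t'})=0$ for some $t'\in(0,t)$. Hence $D_n^=\ge(1-t)LM_\delta$ with probability tending to one. As $t$ is arbitrary, the claim follows. ∎

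For the upper bounds, partition $\mathcal W$ into cubes $B$ of side $\ell$. By the Cauchy–Schwarz inequality, every $g\in\mathcal L_0$ satisfies
$$
\omega(g)\le\Sigma_0+\xi\|g\|,\tag{13}
$$
where
$$
\Sigma_0=\sum_B\sup_{g\in\mathcal L}\omega\big((g-g_B)1_B\big),\qquad\xi^2=\ell^{-d}\sum_B\omega(B)^2,\qquad\mathbb E\xi^2\le\frac{2}{n\ell^d}.
$$

### D.2 The Case $d\ge3$

Summing Lemma D.1 over dyadic multiples of $\delta$ gives
$$
\mathbb E[W_n-M_\delta]\le Cn^{-1/2}\delta^{1-d/2}=C\varepsilon(\varepsilon/\delta)^{d/2-1}.
$$
Take $\delta=\varepsilon^{3/4}$. Since $W_n\ge c\varepsilon$ on $\mathcal E$, we have $M_\delta/W_n\to1$ and $\delta^2/M_\delta\to0$ in probability. Lemma D.2(2) and the bound $D_n\le LW_n$ prove part 3.

### D.3 The Case $d=1$

Take $\ell=1/\lceil n^{1/3}\rceil$. For $B=[y,y+\ell]$, integration by parts gives
$$
|\omega((g-g_B)1_B)|\le\ell|\omega(B)|+\int_B|\omega([y,x])|\,dx .
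$$
Hence $\mathbb E\Sigma_0\le C\sqrt{\ell/n}\le Cn^{-2/3}$. Also, $\mathbb E\xi^2\le Cn^{-2/3}$.

For $g$ as in Lemma D.2(1), (13) gives $\omega(g)\le\Sigma_0+C\xi\sqrt{\omega(g)+s^2}$. It follows that $\omega(g)\le2\Sigma_0+C\xi^2+s^2$, and thus $D_n=O_P(n^{-2/3})$.

By Donsker's theorem, $\sqrt nW_n=\sqrt n\int_0^1|\omega([0,x])|\,dx$ converges in law to an almost surely positive variable. This proves part 1.

### D.4 The Case $d=2$

Let $\mathbb Q$ be uniform. For a uniformly bounded class $\mathcal F$, write $\Phi_{\mathcal F}(n)=n\,\mathbb E\sup_{\mathcal F}\omega$. For a square $B=y+\ell\,\mathcal W\subset\mathcal W$, let
$$
\mathcal F_B=\{\ell\,g((\cdot-y)/\ell)\,1_B:\ g\in\mathcal F\}.
$$
With $N=\lceil n\ell^2\rceil$, we have
$$
\mathbb E\sup_{\mathcal F_B}\omega=\frac\ell n\big(\Phi_{\mathcal F}(N)+O(\sqrt N)\big).\tag{14}
$$
Indeed, given their numbers, the points in $B$ are uniform. Each number differs from $N$ by $O(\sqrt N)$ in mean. Adding or deleting one point changes the supremum by $O(\ell/n)$.

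*Step 1: boundary conditions.* Let $\mathcal L_\partial$ consist of the functions in $\mathcal L$ that vanish on $\partial\mathcal W$. These are 1-Lipschitz on the torus, and every 1-Lipschitz function on the torus belongs to $\mathcal L$. By (F4),
$$
\Phi_{\mathcal L_\partial}(n)\le(\kappa+o(1))\sqrt{n\log n}\le\Phi_{\mathcal L_0}(n).\tag{15}
$$

Fix $\delta\in(0,1)$, and let $B$ be the concentric square of side $\ell=1/(1+2\delta)$. On $B$, a member of $\mathcal L(\delta)_B$ is 1-Lipschitz and bounded by $\ell\delta=\mathrm{dist}(B,\partial\mathcal W)$. It therefore extends from $B$ to a member of $\mathcal L_\partial$.

Choose a maximizer over $\mathcal L(\delta)_B$, and such an extension, using only the points in $B$. Given these points, the remaining ones are uniform on $\mathcal W\setminus B$. Their contribution to $\omega$ has conditional mean at most $C|\omega(B)|$ in absolute value. By (14) and finitely many applications of Lemma D.1,
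$$
\Phi_{\mathcal L_\partial}(n)\ge\ell\,\Phi_{\mathcal L(\delta)}(\lceil n\ell^2\rceil)-C\sqrt n\ge\ell\,\Phi_{\mathcal L_0}(\lceil n\ell^2\rceil)-C_\delta\sqrt n .
$$
Combine this with (15), let $n\to\infty$, and then let $\delta\to0$. Since $\lceil n\ell^2\rceil$ takes every sufficiently large integer value, we obtain
$$
\Phi_{\mathcal L_\partial}(n)\sim\Phi_{\mathcal L_0}(n)\sim\kappa\sqrt{n\log n}.\tag{16}
$$

*Step 2: cutting at scale $n^{-1/4}$.* Partition $\mathcal W$ into squares of side $\ell=1/\lceil n^{1/4}\rceil$. Then $\Sigma_0=\sum_B\sup_{(\mathcal L_0)_B}\omega$. Define similarly $\Sigma_\partial=\sum_B\sup_{(\mathcal L_\partial)_B}\omega$. By (14) and (16), both sums have mean
$$
(\kappa+o(1))\sqrt{\frac{\log(n\ell^2)}n}=\Big(\frac\kappa{\sqrt2}+o(1)\Big)\sqrt{\frac{\log n}n},
$$
whereas $\mathbb EW_n\sim\kappa\sqrt{\log n/n}$. All three variables have variance $O(1/n)$ by the Efron–Stein inequality. Hence $\Sigma_0/W_n$ and $\Sigma_\partial/W_n$ tend to $1/\sqrt2$ in probability.

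*Step 3: comparison with the DRM.* The maximizers in $\Sigma_\partial$ vanish on the boundaries of their squares, so their sum belongs to $\mathcal L(\ell)$. Thus $M_\ell\ge\Sigma_\partial$. Since $\ell^2\le n^{-1/2}=o(\sqrt{\log n/n})$, Lemma D.2(2) gives
$$
D_n\ge(1-o_P(1))L\Sigma_\partial .
$$
In the other direction, $\xi=O_P(n^{-1/4})$. Lemma D.2(1) and (13) give, on $\mathcal E$,
$$
D_n/L\le\Sigma_0+C\xi\sqrt{W_n+s^2}=\Sigma_0+O_P\big(n^{-1/2}\log^{1/4}n\big)=\Sigma_0+o_P(W_n).
$$
Together with Step 2, these two bounds prove part 2. ∎
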